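# The heavy ball with friction dynamical system: a short proof of convergence in the quasiconvex case

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\lambda>0$, and let $\Phi$ be a quasiconvex function on a real Hilbert space which attains its minimum and whose gradient is Lipschitz continuous on bounded sets. Goudou and Munier proved that every trajectory of $\ddot x+\lambda\dot x+\nabla\Phi(x)=0$ converges weakly to a critical point of $\Phi$. They also proved that the convergence is strong if the limit is not a minimizer, if the set of minimizers has an interior point, or if $\Phi$ is even. We give a short, self-contained proof of their theorem under the same assumptions. It rests on one inequality for distances, and it obtains all three cases of strong convergence from a single Cauchy estimate.

**Keywords** Quasiconvex function · Heavy ball with friction · Asymptotic behavior · Strong convergence

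**Mathematics Subject Classification** 37N40 · 46N10 · 37L05

## 1 Introduction

Let $H$ be a real Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. This note concerns the dynamical approach to the problem

$$\min_{x\in H}\Phi(x) \tag{1}$$

when $\Phi:H\to\mathbb R$ is differentiable and *quasiconvex*, meaning that its sublevel sets are convex. If $\Phi(z)\le\Phi(y)$, such a function does not exceed $\Phi(y)$ on the segment joining $y$ to $z$. Differentiating along this segment at $y$ gives

$$\Phi(z)\le\Phi(y)\quad\Longrightarrow\quad\langle\nabla\Phi(y),y-z\rangle\ge0. \tag{2}$$

Two classical systems attached to (1) are the gradient system

$$\dot x(t)+\nabla\Phi(x(t))=0 \tag{3}$$

and the heavy ball with friction system, which goes back to Polyak [13],

$$\ddot x(t)+\lambda\dot x(t)+\nabla\Phi(x(t))=0,\qquad\lambda>0. \tag{4}$$

For convex $\Phi$, the asymptotic behavior of (3) is described by Brézis [5] and Bruck [6], and that of (4) by Alvarez [1]. Attouch, Goudou and Redont [2] study (4) without convexity. The quasiconvex case was settled by Goudou and Munier [8], whose main theorem we prove again here. Their proof is the only earlier proof of the full statement that we know. We do not discuss their results on the proximal algorithm or on Morse functions.

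Section 2 states the theorem. Section 3 compares the two proofs and credits the ideas we borrow. The whole proof is in Sect. 4, and Sect. 5 adapts it to (3).

## 2 The continuous dynamical system

We work under the assumptions of [8]:

$$\begin{gathered}\Phi\text{ is }C^1\text{ and quasiconvex},\qquad S:=\operatorname{argmin}\Phi\ne\emptyset,\\ \nabla\Phi\text{ is Lipschitz continuous on bounded sets.}\end{gathered} \tag{5}$$

By the Cauchy–Lipschitz theorem, each initial position and velocity determine a unique maximal solution of (4) starting at $t=0$. We call it a *trajectory*.

**Theorem 1** (Goudou and Munier [8, Theorem 1]) *Assume (5). Every trajectory $x(\cdot)$ of (4) is defined on $[0,+\infty)$, and its energy $E(t)=\frac12|\dot x(t)|^2+\Phi(x(t))$ has a finite limit $E_\infty$. Moreover, as $t\to+\infty$:*

(i) *$\dot x(t)$, $\ddot x(t)$ and $\nabla\Phi(x(t))$ tend to $0$, and $\Phi(x(t))\to E_\infty$;*

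(ii) *$x(t)$ converges weakly to a point $x_\infty\in H$;*

(iii) *$\nabla\Phi(x_\infty)=0$;*

(iv) *the convergence is strong if $x_\infty\notin S$;*

(v) *the convergence is strong if $S$ has nonempty interior;*

(vi) *the convergence is strong if $\Phi$ is even.*

Besides the Cauchy–Lipschitz theorem and elementary calculus, we use only two standard facts: bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed.

## 3 The earlier proof and the present one

The difficulty is that (2) applies only to points $z$ lying no higher than the trajectory, while $\Phi(x(t))$ may oscillate along (4).

In [8], boundedness of the trajectory comes from a second order differential inequality and a lemma of [2]. Strong convergence is then proved in two different ways.

- For (iv) and (v), one shows that $\nabla\Phi(x(\cdot))$ is integrable [8, Lemmas 3, 5 and 6].
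- For (vi), one constructs a sequence of times at which $\Phi(x(\cdot))$ reaches a running minimum [8, Lemma 7]. A differential inequality for a family of auxiliary functions is integrated twice. This gives convergence along the sequence, which is then extended to the whole trajectory.

Two observations let us dispense with these steps. First, (iv), (v) and (vi) are instances of one condition: for large $t$, reflecting $x(t)$ through a fixed minimizer and shrinking by a fixed factor does not increase $\Phi$. Second, on any time interval one can take the *lowest* point of the trajectory and compare it with *both* endpoints. The point itself controls the later endpoint, and its reflection controls the earlier one. This gives the Cauchy criterion directly, with no integrability estimate.

The ingredients have precedents. The function $V_z$ below is a Lyapunov function of a familiar type; see [3, Sect. 2.1], [14] and, for strongly quasiconvex functions, [10]. Once boundedness is known, the proof of (i) is the usual one (cf. [2]). Testing against a point of the trajectory is how gradient curves are shown to be self-contracted [7], and testing against its opposite is Bruck's device [6]. Weakened symmetry conditions like (9) below appear, for first order monotone and convex problems, in the work of Gripenberg [9] and Okochi [11]. The distinction of two cases according to $E_\infty$ comes from [8], and the weak convergence argument is Opial's [12]. Our contribution is to combine these ingredients through the two observations above.

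## 4 The second order quasiconvex case: proof of Theorem 1

Fix a trajectory $x(\cdot)$. For $z\in H$, set

$$V_z(t)=\tfrac12\big|\dot x(t)+\lambda(x(t)-z)\big|^2+\Phi(x(t)).$$

By (4), the vector $\dot x+\lambda(x-z)$ has derivative $-\nabla\Phi(x)$. Therefore

$$\dot E=-\lambda|\dot x|^2,\qquad \dot V_z=-\lambda\langle\nabla\Phi(x),x-z\rangle. \tag{6}$$

In view of (2), $V_z$ is nonincreasing on every interval on which $\Phi(z)\le\Phi(x(\cdot))$.

### 4.1 Proof of (i)

Take $z\in S$. Then $E$ and $V_z$ are nonincreasing and $\Phi$ is bounded below, so $\dot x$ and $\dot x+\lambda(x-z)$ are bounded. Hence $x$ is bounded and Lipschitz continuous, and by (5) so is $\nabla\Phi(x(\cdot))$. Equation (4) now shows that $\ddot x$ is bounded, so $\dot x$ is Lipschitz continuous, and then that $\ddot x$ is Lipschitz continuous. In particular, $(x,\dot x)$ would have a limit at any finite end of the interval of existence, so this interval is $[0,+\infty)$. The energy is monotone and bounded below, so it has a finite limit $E_\infty$.

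If a function $f$ has a limit at $+\infty$ and $\dot f$ is $L$-Lipschitz, then $\dot f(t)\to0$ (Barbălat [4]). Indeed, for every $\delta>0$,

$$|\dot f(t)|\le\delta^{-1}|f(t+\delta)-f(t)|+L\delta.$$

Applied to $f=E$, whose derivative $-\lambda|\dot x|^2$ is Lipschitz continuous, this gives $\dot x(t)\to0$. Applied next to $f=\dot x$, it gives $\ddot x(t)\to0$. The other two limits in (i) follow from (4) and from the definition of $E$.

### 4.2 Two lemmas

**Lemma 1** *For every nonempty bounded set $B\subset H$, there is a nonincreasing function $\varepsilon$, with $\varepsilon(s)\to0$ as $s\to+\infty$, such that for all $z\in B$ and $0\le s\le t$,*

$$\Phi(z)\le\min_{[s,t]}\Phi(x(\cdot))\quad\Longrightarrow\quad|x(t)-z|^2\le|x(s)-z|^2+\varepsilon(s). \tag{7}$$

*In particular,*

$$\lim_{t\to+\infty}|x(t)-z|\ \text{ exists for every }z\in S. \tag{8}$$

*Proof* Expanding the square in $V_z$ gives

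$$\frac{2}{\lambda^2}\,(V_z-E_\infty)=|x-z|^2+r_z,\qquad r_z:=\frac2\lambda\langle\dot x,x-z\rangle+\frac{2}{\lambda^2}(E-E_\infty).$$

By Sect. 4.1, $r_z(t)$ is bounded and tends to $0$, uniformly for $z\in B$. Put

$$\varepsilon(s)=2\sup\{|r_z(t)|:t\ge s,\ z\in B\}.$$

The hypothesis in (7) gives $V_z(t)\le V_z(s)$, and the conclusion of (7) follows.

If $z\in S$, then (7), with $B=\{z\}$, applies to all $s\le t$. Take the upper limit as $t\to+\infty$, and then the lower limit as $s\to+\infty$, to obtain (8). □

**Lemma 2** *Suppose that there are $a\in S$, $\theta>0$ and $T\ge0$ such that*

$$\Phi\big(a-\theta(x(t)-a)\big)\le\Phi(x(t))\qquad\text{for all }t\ge T. \tag{9}$$

*Then $x(t)$ converges strongly.*

*Proof* After a translation, we may assume that $a=0$. Let $\varepsilon$ be given by Lemma 1 for a bounded set containing all the points $x(t)$ and $-\theta x(t)$.

Given $T\le s\le t$, choose $\tau\in[s,t]$ at which $\Phi(x(\cdot))$ attains its minimum over $[s,t]$, and write $p=x(\tau)$. By (9),

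$$\Phi(-\theta p)\le\Phi(p)=\min_{[s,t]}\Phi(x(\cdot)).$$

We may thus apply (7) on $[\tau,t]$ with $z=p$, and on $[s,\tau]$ with $z=-\theta p$. The first choice gives

$$|x(t)-p|^2\le\varepsilon(\tau)\le\varepsilon(s). \tag{10}$$

The second gives $|p+\theta p|^2\le|x(s)+\theta p|^2+\varepsilon(s)$, which after expansion is the same as

$$\theta\,|x(s)-p|^2\le(1+\theta)\big(|x(s)|^2-|x(\tau)|^2\big)+\varepsilon(s). \tag{11}$$

Since $0\in S$, the function $|x(\cdot)|^2$ converges by (8). As $\tau\ge s$, the right-hand sides of (10) and (11) tend to $0$ as $s\to+\infty$, uniformly in $t\ge s$. Hence so does $|x(t)-x(s)|$, and the Cauchy criterion applies. □

### 4.3 Proof of (ii), (iii) and (iv)

**First case:** $E_\infty>\min\Phi$.

Choose $a\in S$ and a number $c$ with $\Phi(a)<c<E_\infty$. The trajectory is bounded and $\Phi$ is continuous at $a$. So, for $\theta>0$ small enough, the left-hand side of (9) is less than $c$ for all $t$. By (i), the right-hand side exceeds $c$ for large $t$. Lemma 2 shows that $x(t)$ converges strongly to some $x_\infty$, and $\nabla\Phi(x_\infty)=0$ by (i) and continuity.

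**Second case:** $E_\infty=\min\Phi$.

The sublevel sets of $\Phi$ are weakly closed and $\Phi(x(t))\to\min\Phi$. Hence every weak sequential cluster point of $x(t)$ as $t\to+\infty$ belongs to $S$. Let $z$ and $z'$ be two such points. By (8), the function

$$|x(t)-z|^2-|x(t)-z'|^2=|z|^2-|z'|^2-2\langle x(t),z-z'\rangle$$

has a limit. Computed along sequences tending weakly to $z$ and to $z'$, this limit equals both $-|z-z'|^2$ and $|z-z'|^2$. Thus $z=z'$. The trajectory is bounded, so it converges weakly to a point $x_\infty\in S$, and $\nabla\Phi(x_\infty)=0$.

This proves (ii) and (iii). It also proves (iv), because $x_\infty\notin S$ can occur only in the first case.

### 4.4 Proof of (v) and (vi)

If $a$ is an interior point of $S$ and $\theta>0$ is small enough, then $a-\theta(x(t)-a)\in S$ for all $t$, because the trajectory is bounded. So (9) holds.

If $\Phi$ is even, the nonempty convex set $S$ is symmetric and therefore contains $0$. So (9) holds with $a=0$ and $\theta=1$.

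In both cases Lemma 2 gives strong convergence, and Theorem 1 is proved. □

*Remark 1* Under (5), Lemma 2 also shows that every trajectory converges strongly if $0\in S$ and $\Phi(-\theta y)\le\Phi(y)$ for some fixed $\theta>0$ and all $y\in H$. This hypothesis is weaker than evenness.

## 5 Convergence in the first order quasiconvex case

Assume (5) and let $x(\cdot)$ solve (3). The identities (6) are replaced by

$$\frac{d}{dt}\Phi(x)=-|\nabla\Phi(x)|^2,\qquad \frac{d}{dt}|x-z|^2=-2\langle\nabla\Phi(x),x-z\rangle.$$

By (2), the second identity gives (7) with $\varepsilon=0$. Hence $x$ is bounded, and by (5) and (3) it is Lipschitz continuous and global; moreover (8) holds. The first identity shows that $\Phi(x(t))$ decreases to a finite limit $E_\infty$ and has a Lipschitz continuous derivative. So $\nabla\Phi(x(t))\to0$, as in Sect. 4.1.

Lemma 2 and Sects. 4.3 and 4.4 use no other property of the trajectory. Statements (ii)–(vi) therefore hold for (3) as well, which recovers [8, Theorem 2].
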